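# The Minimax Cost of Latent Position Error for Second-Stage Covariate Regression in Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In joint latent space models, binary node covariates are regressed on latent positions that have themselves been estimated. For $n$ nodes, $q$ covariates and position error at most $\delta$, Crenshaw, Zhang and Onnela (2026) bound the uniform prediction error by $O_p(\log q/n+\delta^2)$. We determine how far this bound can be improved by procedures that see only the estimated positions and the covariates. We assume fixed latent dimension, bounded parameters, standardized positions, and small $\delta$ and $\log q/n$. We also assume that a fixed number $s$ of unidentified covariates have coefficients spanning the latent space, and we measure error up to rotation. If the position error may depend on the covariates, the bound is minimax optimal. If it is independent of them, as for an embedding computed from the network alone, the minimax rate near a given matrix of the $s$ coefficient vectors is $\log q/n+\delta^{2r}$. Here $r\ge2$ is the least degree of a nonaffine polynomial that, evaluated at the latent position's sufficient statistic, is an affine function of the $s$ responses. In one latent dimension, $r=s+1$ in the worst case over $s$ nonzero coefficients, and $r=2^s-2s+3$ for almost all coefficients when $s\ge2$. An explicit estimator attains the rate. The constants depend on $s$ and on the coefficients.

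## 1. Introduction

Latent space models describe a network by assigning each node an unobserved position (Hoff et al., 2002). In the joint model of Zhang et al. (2022), the same positions also generate many node covariates. Relating a covariate to the network then requires a regression on estimated positions. In a sparse network these estimates are poor, so it matters how much of their error the regression must inherit.

Crenshaw et al. (2026) study this question for binary covariates. Following work on regression with bounded design error (Rosenbaum and Tsybakov, 2010; Sørensen et al., 2018), they assume only that each position is known to within $\delta$. They obtain prediction error $O_p(\log q/n+\delta^2)$. This matches the rate for known positions only if $\delta$ is of order $(\log q/n)^{1/2}$, far more accuracy than a sparse network can be expected to provide. They give no lower bound.

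Sensitivity to a first stage can often be reduced. Chesher (1991) expands the effect of small measurement errors, Waterman and Lindsay (1996) develop projected scores, and Mackey et al. (2018) introduce higher-order Neyman orthogonality. The closest work to ours is Bonhomme et al. (2024). They construct estimating equations orthogonal to any chosen order in likelihood models, provided that a certain covariance matrix is invertible. They observe that, for a binary panel of length $T$, this matrix is singular from order $2^T$ on. Bonhomme et al. (2026) note that in logit models polynomials in the sufficient statistic eventually exhaust all functions of it. Dhaene and Weidner (2023) develop approximate moment conditions for discrete panels, and Escanciano and Terschuur (2026) study the feasibility and cost of second-order correction. Our estimator uses the idea of higher-order orthogonality, which we do not claim as new.

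Two questions remain. The first is the exact order at which correction stops when the coefficients on the latent variable are unknown. The second is whether that order limits all estimators, or only one construction. Lower bounds for a black-box first stage are given by Balakrishnan et al. (2023) and Jin et al. (2025), who identify second-order barriers in other models. We know of no matching bounds for the present problem.

We make three contributions, under the assumptions of Section 3. First, we show that $\log q/n+\delta^2$ is the minimax rate when the error is bounded but may depend on the covariates. Second, for errors independent of the covariates, we show that the minimax rate is $\log q/n+\delta^{2r}$, where $r$ is an algebraic invariant of the coefficients. Third, we evaluate $r$. In one dimension its generic value is exactly $2^s-2s+3$ for $s\ge2$ informative covariates. Near generic coefficients, two, three and four such covariates therefore replace $\delta^2$ by $\delta^6$, $\delta^{10}$ and $\delta^{22}$, and no second-stage procedure does better.

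## 2. Model

### 2.1 Model Set Up and Notation

Node $i$ has a fixed position $Z_i\in\mathbb R^k$. The covariates $Y_{ij}\in\{0,1\}$ are independent, with
$$\operatorname{logit}\Pr(Y_{ij}=1)=\gamma_j+Z_i^\top\beta_{\cdot j},\qquad i\le n,\ j\le q .$$
Given the positions, the network is independent of $Y$. A first stage supplies estimates $\widehat Z_i$, and a *second-stage estimator* is any function of $(\widehat Z,Y)$. Norms are Euclidean or Frobenius.

Positions are defined only up to rotation, so we use the loss
$$\ell(\widehat\beta,\beta)=\min_{O^\top O=I_k}\ \max_{j\le q}\|\widehat\beta_{\cdot j}-O\beta_{\cdot j}\|^2 .$$
When $Z^\top Z/n=I_k$, this is the prediction error $\max_j n^{-1}\|Z(\widehat\beta_{\cdot j}-\beta_{\cdot j})\|^2$ after alignment. Using $\widehat Z$ in place of $Z$ changes it by a factor $1+O(\delta)$.

Suppose that $m$ covariates have coefficient matrix $B\in\mathbb R^{k\times m}$, and that a node has responses $y\in\{0,1\}^m$. The subset sum $By$ is sufficient for the node's position.

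**Definition 1 (Linearization degree).** The number $r(B)$ is the least degree of a nonaffine polynomial $P$ on $\mathbb R^k$ such that $y\mapsto P(By)$ agrees with an affine function on $\{0,1\}^m$.

It is finite, because a nonaffine polynomial can vanish at all the subset sums. For $d\ge2$, we have $r(B)\ge d$ if and only if the functions
$$1,\quad y_1,\dots,y_m,\quad (By)^\alpha\ \ (2\le|\alpha|<d)\tag{1}$$
are linearly independent on $\{0,1\}^m$, where $\alpha$ is a multi-index. Thus $\{B:r(B)\ge d\}$ is open and its complement is algebraic. Restricting to a face of the cube shows that appending columns cannot decrease $r(B)$.

Fix integers $s\ge k\ge 1$ and a number $K\ge3\sqrt k$. Fix also a compact set $\mathcal B$ of $k\times s$ matrices of rank $k$, with columns of norm at most $K$, and put
$$r=\min_{B\in\mathcal B}r(B).$$
We require that this minimum be attained at an interior point of $\mathcal B$. By openness, a sufficiently small closed ball around a rank-$k$ matrix $B$ with column norms below $K$ qualifies, and has $r=r(B)$.

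### 2.2 Estimation

**Initial estimation.** For each $j$, let $(\gamma^0_j,\beta^0_{\cdot j})$ be the logistic maximum likelihood estimate on the design $\widehat Z$, constrained to $|\gamma^0_j|\le K$ and $\|\beta^0_{\cdot j}\|\le K$. Let $\widehat J$ be an ordered $s$-tuple of distinct indices minimizing $\operatorname{dist}(\beta^0_J,\mathcal B)$.

**Correction.** We work with $m=s+1$ covariates at a time. For a vector $\eta\in\mathbb R^m$ of linear predictors, put
$$\Psi(\eta)=\sum_j\log(1+e^{\eta_j}),\qquad F(\eta)=(\eta,\eta\eta^\top).$$
For standardized positions, the average of $F$ over the nodes is $(\gamma,\gamma\gamma^\top+\beta^\top\beta)$, restricted to these covariates. This determines their coefficients up to rotation, so we seek a nearly unbiased estimate of $F(\eta)$ at each node.

Take a guess $\eta_0$ for $\eta$, and a guess $H\in\mathbb R^{k\times m}$ for the coefficients with $r(H)\ge r$. For each coordinate $\Phi$ of $Fe^\Psi$, let $(c_y)_{y\in\{0,1\}^m}$ be the minimum-norm solution of
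$$\sum_y c_y=\Phi(\eta_0),\qquad \sum_y c_y\,y=\nabla\Phi(\eta_0),\qquad \sum_y c_y(Hy)^\alpha=\partial_u^\alpha\Phi(\eta_0+H^\top u)\big|_{u=0}\quad(2\le|\alpha|<r).\tag{2}$$
Independence of the functions (1) makes this system solvable. Define the corresponding coordinate of $\phi(y;\eta_0,H)$ to be $c_y e^{-\eta_0^\top y}$.

Let $\mathcal H$ consist of the matrices within a fixed small distance of $\{(B,b):B\in\mathcal B,\|b\|\le K\}$. The distance is chosen so that every $H$ in this compact set has rank $k$ and $r(H)\ge r$. Put $\mathcal R=\{g\in\mathbb R^m:\|g\|\le(s+2)K\}\times\mathcal H$.

**Algorithm 1. Corrected second-stage estimator**

*Input:* $\widehat Z$, $Y$, $K$, $\mathcal B$.

1. Compute $(\gamma^0,\beta^0)$ and $\widehat J$.
2. For each $j\notin\widehat J$, set $I=(\widehat J,j)$ and $(g_0,H_0)=(\gamma^0_I,\beta^0_I)$. For $t=0,\dots,r-2$:
   - compute $(g_{t+1},S_{t+1})=n^{-1}\sum_i\phi(Y_{iI};\,g_t+H_t^\top\widehat Z_i,\,H_t)$;
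   - let $H_{t+1}$ minimize $\|H^\top H-S_{t+1}+g_{t+1}g_{t+1}^\top\|$ over $k\times m$ matrices, and multiply it on the left by the orthogonal matrix that brings it closest to $H_0$.

   Write $H^{(j)}=H_{r-1}$. If any $(g_t,H_t)$ lies outside $\mathcal R$, stop and return $\beta^0$.
3. Fix $j_0\notin\widehat J$, and let $\widehat\beta_{\widehat J}$ be the first $s$ columns of $H^{(j_0)}$.
4. For each $j\notin\widehat J$, transform $H^{(j)}$ orthogonally so that its first $s$ columns are closest to $\widehat\beta_{\widehat J}$. Let $\widehat\beta_{\cdot j}$ be its last column.

*Output:* $\widehat\beta$.

The algorithm does not use $\delta$. It needs $q$ logistic regressions, at most $q^s$ distance evaluations, and $O(nq)$ linear algebra operations of fixed size.

## 3. Theoretical Results

Constants, including those implicit in $\asymp$, depend only on $(k,s,K,\mathcal B)$. Theorems 1 and 2 hold whenever $q>s$, $\log q\le c_0n$ and $0\le\delta\le c_0$, for a sufficiently small constant $c_0>0$. All proofs are in the Appendix.

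### 3.1 Arbitrary Bounded Error

**Assumption 1 (Bounded parameters).** For all $i$ and $j$, $\|Z_i\|$, $|\gamma_j|$ and $\|\beta_{\cdot j}\|$ are at most $K$.

**Assumption 2 (Standardized positions).** $\sum_iZ_i=0$ and $Z^\top Z/n=I_k$.

**Assumption 3 (Informative covariates).** Some $s$ distinct columns of $\beta$, at unknown locations, form a matrix in $\mathcal B$.

**Assumption 4 (Bounded position error).** $\max_i\|\widehat Z_i-Z_i\|\le\delta$ almost surely.

Assumption 2 fixes the units of the latent space. Without such a convention, rescaling $Z$ by $1+c\delta$ gives a trivial lower bound of order $\delta^2$. If the positions have an unknown, well-conditioned covariance $D$, one can standardize $Z$ and $\widehat Z$ by their own empirical moments. This changes $\delta$ by a constant factor and makes the target $D^{1/2}\beta$. For $k=1$, Assumption 2 is the normalization in the simulations of Crenshaw et al. (2026).

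Assumption 3 allows the other $q-s$ columns to be zero, weak or strong.

Let $\mathfrak R_{\rm any}=\inf_{\widehat\beta}\sup E\,\ell(\widehat\beta,\beta)$. The infimum is over second-stage estimators. The supremum is over all parameters and all joint laws of $(\widehat Z,Y)$ satisfying Assumptions 1–4.

**Theorem 1 (Minimax Rate, Arbitrary Error).**
$$\mathfrak R_{\rm any}\asymp\frac{\log q}{n}+\delta^2 .$$

The upper bound is the rate of Crenshaw et al. (2026). The lower bound uses at most $s+1$ active covariates, so it also holds when the number of active covariates is restricted to $s+1$.

### 3.2 Error Independent of the Covariates

**Assumption 5 (Exogenous error).** $\widehat Z$ is independent of $Y$.

This holds for any embedding computed from the network alone. The errors need not be centred, or independent across nodes. Define $\mathfrak R_{\rm exo}$ in the same way as $\mathfrak R_{\rm any}$, with Assumption 5 added.

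**Theorem 2 (Minimax Rate, Exogenous Error).**
$$\mathfrak R_{\rm exo}\asymp\frac{\log q}{n}+\delta^{2r},$$
and Algorithm 1 attains this rate.

The same polynomial explains both bounds. Below degree $r$, independence of the functions (1) lets us cancel position error while remaining sensitive to the coefficients. At degree $r$ there is a relation among these functions. We use it to construct two priors whose coefficients differ by order $\delta^r$ and whose observations have exactly the same law.

**Corollary 1.** Under Assumptions 1–5, the minimax risk is $O(\log q/n)$ if and only if $\delta=O\{(\log q/n)^{1/(2r)}\}$.

### 3.3 The Size of the Exponent

A property is *generic* if it holds outside a proper algebraic subset, and hence almost everywhere.

**Theorem 3 (Values of the Linearization Degree).** Let $B\in\mathbb R^{k\times s}$ have rank $k$, and let $w(B)=\min_{u\ne0}\#\{j:u^\top B_{\cdot j}\ne0\}$.

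(a) Always, $w(B)+1\le r(B)\le k2^{s/k}$. If $k=1$ and all entries are equal, then $r(B)=s+1$.

(b) If $k=1$ and $s\ge2$, then $r(B)\le2^s-2s+3$, with equality for generic $B$.

(c) If $m=\lfloor s/k\rfloor\ge2$, then $r(B)\ge2^m-2m+3$ for generic $B$.

For fixed $k$, parts (a) and (c) show that the generic degree is $2^{s/k}$ up to a factor depending only on $k$.

## 4. Examples

Take $k=1$, $s=2$ and $T=b_1y_1+b_2y_2$, with $b_1b_2\ne0$. Every quadratic in $T$ contains the interaction $y_1y_2$. The interaction cancels in $T^3-\tfrac32(b_1+b_2)T^2$, so $r=3$.

For general $s$ and $k=1$, suppose only that at least $s$ coefficients have magnitude at least $b$, for a fixed $b\in(0,K)$. Then $\mathcal B=\{B:b\le|B_j|\le K\text{ for all }j\}$, and Theorems 2 and 3(a) give the rate $\log q/n+\delta^{2s+2}$. Table 1 compares this class with a small ball around a generic $B$.

*Table 1. The term added to $\log q/n$ in the minimax risk, for $k=1$.*

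| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Arbitrary error | $\delta^2$ | $\delta^2$ | $\delta^2$ | $\delta^2$ | $\delta^2$ |
| Exogenous error, worst case | $\delta^4$ | $\delta^6$ | $\delta^8$ | $\delta^{10}$ | $\delta^{12}$ |
| Exogenous error, near generic $B$ | $\delta^4$ | $\delta^6$ | $\delta^{10}$ | $\delta^{22}$ | $\delta^{50}$ |

For $k=2$, five coefficient vectors of which no two are parallel have $w(B)=4$. The added term is then $O(\delta^{10})$.

Finally, suppose that a network-only embedding achieves $\delta\asymp(\log n/\bar d)^{1/2}$ with high probability, where $\bar d$ is the average degree. Conditioning on the network, Algorithm 1 has loss $O_p(\log q/n)$ once $\bar d\gtrsim(n/\log q)^{1/r}\log n$. The bound with $\delta^2$ requires $\bar d\gtrsim(n/\log q)\log n$.

## 5. Discussion

The cost of position error depends on whether the first stage has seen the covariates. Fitting positions and covariates jointly can reduce $\delta$. However, if the resulting error bound is all that the second stage knows, the term $\delta^2$ cannot be removed. A less accurate embedding from the network alone can then give a better guarantee.

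The results have several limitations. Theorem 1 is a worst-case statement about first stages, and does not show that a particular joint estimator behaves this badly. The lower bounds do not cover procedures that return to the adjacency matrix. Algorithm 1 relies on the logistic link, on conditional independence and on knowledge of $\mathcal B$. Its constants can be large when $s$ is large or the functions (1) are nearly dependent, and we have not studied its numerical performance.

Two problems remain open here: the exact generic value of $r(B)$ for $k\ge2$, and the minimax rate when $s$ grows with $n$.

## Appendix

### A.1 Notation

Write $X=\widehat Z$, and let $e_1,\dots,e_k$ be the coordinate vectors. The positive constants $c$ and $C$ may change between appearances. Since $q\ge2$, taking $c_0$ small also makes $n$ large. We use the function $\Psi$ in any dimension, so a response vector with linear predictor $\eta$ has law $\exp\{\eta^\top y-\Psi(\eta)\}$.

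### A.2 Proof of Theorem 1

**Step 1: Upper bound.** The empirical second moment matrix of $(1,X_i)$ is $I_{k+1}+O(\delta)$. The averaged logistic loss is therefore strongly convex on the bounded convex constraint set, uniformly over the model. Its gradient at the true parameter differs by at most $C\delta$ from the gradient computed with $Z$.

Let $\xi_0$ be the maximum over $j$ of the norm of the latter gradient. Strong convexity gives
$$\max_j\big(|\gamma^0_j-\gamma_j|+\|\beta^0_{\cdot j}-\beta_{\cdot j}\|\big)\le C(\delta+\xi_0).\tag{3}$$
Hoeffding's inequality and a union bound give $E\xi_0^2\le C\log q/n$, which proves the upper bound.

**Step 2: Completing a design.** Let $n_1=\lfloor n/4\rfloor$. Suppose that $n_1$ points have a common law on the unit ball, with mean $\mu$ and second moment $S$. We add $n'=n-n_1$ fixed points of norm at most $2\sqrt k$, so that the overall expected mean is $0$ and the overall expected second moment is $I_k$.

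The added points need mean $\mu'=-n_1\mu/n'$ and covariance
$$Q=(nI_k-n_1S)/n'-\mu'\mu'^\top .$$
Here $\|\mu'\|\le1/3$, and the eigenvalues of $Q$ lie in $[8/9,4/3]$. Put $\lfloor n'/(2k)\rfloor$ points at each of $\pm\lambda e_l$ and the rest at zero, choosing $\lambda\le\sqrt{2k}$ to make their covariance $I_k$. Their images under $z\mapsto\mu'+Q^{1/2}z$ have the required properties.

**Step 3: The term $\log q/n$.** Take a fixed standardized design $X=Z$ from Step 2, zero intercepts, and first $s$ columns equal to some $B\in\mathcal B$. Under the null, all other columns vanish. Under the alternative, one of them, chosen uniformly, equals $be_1$.

The chi-squared divergence of the alternative mixture from the null is
$$\frac{\prod_i\{1+\tanh^2(bZ_{i1}/2)\}-1}{q-s}\le\frac{e^{nb^2/4}-1}{q-s}.$$
For $b^2=4\log(1+q-s)/n$, which is at most $K^2$, this is at most one. The total variation distance is then at most $1/2$. Every alternative is at distance at least $b$ from the null in the pseudometric $\ell^{1/2}$. Hence
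$$\mathfrak R_{\rm any}\ge\mathfrak R_{\rm exo}\ge c\log q/n.\tag{4}$$

**Step 4: Reduction to two priors.** The next lemma is a form of the method of two fuzzy hypotheses (Tsybakov, 2009). It allows us to work with unstandardized positions $V_i$.

**Lemma 1.** Fix $p\ge1$ and an interior point $B$ of $\mathcal B$. Suppose that, for all small $\tau>0$ and all large $n$, there are two laws for $(V,X,Y)$, indexed by $h=0,1$, with the following properties.

(i) The $V_i$ are independent, $\|X_i\|\le2\sqrt k$, and $\|X_i-V_i\|\le C\tau$.

(ii) Given $V$, the covariates follow the logistic model with positions $V$, zero intercepts and coefficients $(B_h,0)$.

(iii) With $\mu_h=n^{-1}\sum_iE_hV_i$ and $\Sigma_h=n^{-1}\sum_iE_hV_iV_i^\top-\mu_h\mu_h^\top$,
$$\|\mu_h\|+\|\Sigma_h-I_k\|+\|B_h-B\|\le C\tau,\qquad \|B_1^\top\Sigma_1B_1-B_0^\top\Sigma_0B_0\|\ge c\tau^p .$$

(iv) The law of $(X,Y)$ does not depend on $h$.

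Then $\mathfrak R_{\rm any}\ge c\delta^{2p}$. If $X$ is nonrandom, then also $\mathfrak R_{\rm exo}\ge c\delta^{2p}$.

*Proof.* Let $\tau$ be a small constant multiple of $\delta$. By (4), we may assume that $\tau^p\ge C_1n^{-1/2}$, with $C_1$ as large a constant as we like.

Let $\bar V$ and $\Sigma$ be the empirical mean and covariance of $V$. By Chebyshev's inequality, the event
$$\mathcal A_h=\{\|\bar V-\mu_h\|+\|\Sigma-\Sigma_h\|\le Cn^{-1/2}\}$$
has probability at least $3/4$ under law $h$. On this event define
$$Z_i=\Sigma^{-1/2}(V_i-\bar V),\qquad\beta=\Sigma^{1/2}(B_h,0),\qquad\gamma=(B_h,0)^\top\bar V .$$
The linear predictors are unchanged. Moreover, $Z_i-X_i$, $\gamma$ and $\Sigma^{1/2}B_h-B$ are all $O(\tau)$. Thus, conditionally on any $V\in\mathcal A_h$, Assumptions 1–4 hold. Assumption 5 also holds if $X$ is nonrandom.

The first $s$ columns of $\beta$ have Gram matrix $B_h^\top\Sigma_hB_h+O(n^{-1/2})$. On bounded sets, this Gram matrix is Lipschitz with respect to $\ell^{1/2}$. The two sets of values of $\beta$ arising on $\mathcal A_0$ and $\mathcal A_1$ are therefore at distance at least $2\epsilon$, where $\epsilon=c\tau^p$.

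By (iv), an estimator has the same law for both values of $h$. For one of them, it is at distance at least $\epsilon$ from the corresponding set with probability at least $1/2$. This event and $\mathcal A_h$ occur together with probability at least $1/4$. Conditioning on $V$ gives a member of the model with risk at least $\epsilon^2/4$. ∎

**Step 5: The term $\delta^2$.** Let $B_0=B_1=B$ be an interior point of $\mathcal B$. For $y\in\{0,1\}^s$, put
$$p_y(t)=\exp\{te_1^\top By-\Psi(tB^\top e_1)\}.$$
On $[-1,1]$, the function $t^2$ is not a linear combination of $t$ and the $p_y$. Such an identity would extend analytically to $\mathbb R$, where the $p_y$ are bounded. Let $\psi\ne0$ be the residual of $t^2$ after projection onto their span in $L^2[-1,1]$. The span contains $\sum_yp_y=1$, so for small $\tau$ both $f_0=1/2$ and $f_1=1/2+\tau\psi$ are densities.

For $i\le n_1$, take $V_i=t_ie_1$, with the $t_i$ drawn independently from $f_h$. Complete the design for $h=0$ by Step 2. Use the same added points under both laws, with $X_i=V_i$ at those points. Since $\psi$ is orthogonal to every $p_y$, the law of $Y$ does not depend on $h$.

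Given that the first $s$ responses of node $i\le n_1$ equal $y$, the two conditional densities of $t_i$ are bounded below and differ by $O(\tau)$. Let $F_{0y}$ and $F_{1y}$ be their distribution functions. Then $G_y=F_{0y}^{-1}\circ F_{1y}$ satisfies $|G_y(t)-t|\le C\tau$.

Set $X_i=t_ie_1$ when $h=0$, and $X_i=G_y(t_i)e_1$ when $h=1$. The laws of $(X,Y)$ now agree. Also $\mu_0=\mu_1=0$, $\Sigma_0=I_k$, and
$$\Sigma_1-\Sigma_0=\frac{n_1}{n}\,\tau\Big(\int\psi^2\Big)e_1e_1^\top .$$
Since $B$ has rank $k$, Lemma 1 applies with $p=1$. Together with (4), this proves Theorem 1. ∎

### A.3 Proof of Theorem 2

Steps 1–4 prove the upper bound. In them we condition on $X$, which by Assumption 5 leaves the law of $Y$ unchanged. Steps 5–8 prove the lower bound.

**Step 1: Bias of the corrected statistic.** For $H\in\mathcal H$, $\eta_0$ in a fixed bounded set, and $\|\Delta\|\le1$, we claim that
$$\big\|E_{\eta_0+\Delta}\,\phi(Y;\eta_0,H)-F(\eta_0+\Delta)\big\|\le C\big\{\|\Delta\|^r+\|\Delta\|\operatorname{dist}(\Delta,\operatorname{row}H)\big\},\tag{5}$$
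where $\operatorname{row}H$ is the row space of $H$.

Let $M$ be the matrix whose columns are the functions (1), for $B=H$ and $d=r$. The solution of (2) is $M(M^\top M)^{-1}$ times the right-hand side. It is smooth wherever $M$ has full column rank. Hence $\phi$ is bounded and Lipschitz in $(\eta_0,H)$ on the sets considered.

Each coordinate of the bias in (5) equals $e^{-\Psi(\eta_0+\Delta)}R(\Delta)$, where
$$R(\Delta)=\sum_yc_ye^{\Delta^\top y}-\Phi(\eta_0+\Delta).$$
By (2), $R(0)=0$, $\nabla R(0)=0$, and $R(H^\top u)=O(\|u\|^r)$. Write $\Delta=H^\top u+\Delta_\perp$, with $\Delta_\perp$ orthogonal to $\operatorname{row}H$. Then $\|u\|\le C\|\Delta\|$, and $\nabla R=O(\|\Delta\|)$ on the segment from $H^\top u$ to $\Delta$. This proves (5).

**Step 2: Sampling error.** Let $\xi$ be the larger of $\xi_0$ and
$$\max_{I}\sup_{(g,H)\in\mathcal R}\Big\|\frac1n\sum_i\big\{\phi(Y_{iI};g+H^\top X_i,H)-E\phi(Y_{iI};g+H^\top X_i,H)\big\}\Big\|,$$
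where $I$ ranges over ordered $(s+1)$-tuples of distinct indices.

For fixed $I$, the summands are independent, bounded, and Lipschitz in a bounded parameter of fixed dimension. Dudley's entropy bound shows that the supremum has mean at most $Cn^{-1/2}$. By the bounded differences inequality, it exceeds its mean by $C(t/n)^{1/2}$ with probability at most $e^{-t}$. A union bound over at most $q^{s+1}$ tuples gives
$$E\xi^2\le C\log q/n .$$
The loss of Algorithm 1 is always bounded. By Markov's inequality, the event $\{\xi>c\}$ therefore contributes at most $C\log q/n$ to the risk. We may thus assume that $\rho=\delta+\xi$ is below a small constant.

**Step 3: Each iteration gains one order.** By (3) and the choice of $\widehat J$, we have $\operatorname{dist}(\beta_{\widehat J},\mathcal B)\le C\rho$. In particular, the $k$th singular value of $\beta_{\widehat J}$ is bounded below. Fix $I=(\widehat J,j)$ and put
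$$\epsilon_t=\|g_t-\gamma_I\|+\min_O\|H_t-O\beta_I\| .$$
We show by induction that $\epsilon_t\le C_t(\xi+\rho^{t+1})$ for $t\le r-1$. The case $t=0$ follows from (3).

Suppose that the bound holds at $t$. Because $H_t$ is aligned with $H_0$,
$$\|H_t-\beta_I\|\le\epsilon_t+2\|H_0-\beta_I\|\le C\rho .$$
So $(g_t,H_t)\in\mathcal R$. The displacement
$$\Delta_i=\gamma_I+\beta_I^\top Z_i-g_t-H_t^\top X_i$$
has norm at most $C\rho$. If $O$ attains the minimum in $\epsilon_t$, then
$$\operatorname{dist}(\Delta_i,\operatorname{row}H_t)\le\|\Delta_i-H_t^\top(OZ_i-X_i)\|\le C\epsilon_t .$$
By (5), Step 2 and Assumption 2, $(g_{t+1},S_{t+1})$ is within $C(\xi+\rho^r+\rho\epsilon_t)$ of $(\gamma_I,\gamma_I\gamma_I^\top+\beta_I^\top\beta_I)$. By the minimizing property of $H_{t+1}$, a bound of the same order holds for $\|H_{t+1}^\top H_{t+1}-\beta_I^\top\beta_I\|$.

We now use Lemma 5.4 of Tu et al. (2016). For $H,B\in\mathbb R^{k\times m}$, where $B$ has $k$th singular value $\sigma_k(B)>0$, it states that
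$$\min_O\|H-OB\|^2\le\frac{\|H^\top H-B^\top B\|^2}{2(\sqrt2-1)\sigma_k(B)^2}.$$
It follows that $\epsilon_{t+1}\le C(\xi+\rho^r+\rho\epsilon_t)$, which is at most $C_{t+1}(\xi+\rho^{t+2})$ when $t\le r-2$. This completes the induction, and gives $\epsilon_{r-1}\le\epsilon:=C(\xi+\delta^r)$ for every $j$.

**Step 4: A common rotation.** Choose orthogonal $O_j$ with $\|H^{(j)}-O_j\beta_I\|\le\epsilon$. Let $R_j$ be the orthogonal matrix used in line 4 of the algorithm. Comparison with the candidate $O_{j_0}O_j^\top$ shows that the first $s$ columns of $R_jH^{(j)}$ are within $2\epsilon$ of $\widehat\beta_{\widehat J}$.

Hence $\|(R_jO_j-O_{j_0})\beta_{\widehat J}\|\le4\epsilon$, and so $\|R_jO_j-O_{j_0}\|\le C\epsilon$. Every column of $\widehat\beta$ is then within $C\epsilon$ of the corresponding column of $O_{j_0}\beta$. Taking expectations proves the upper bound.

**Step 5: Exact interpolation at a small scale.** For a finitely supported signed measure $\omega$ on $\mathbb R^k$, write $\widehat\omega(\zeta)=\int e^{\zeta^\top u}\omega(du)$, and let $\|\omega\|_1$ be its total variation norm.

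**Lemma 2.** Let $\mathcal T\subset\mathbb R^k$ have $N$ points, and let $L=r+N$. There are a finite set $G\subset\mathbb R^k$ and a constant $C$, depending only on $\mathcal T$ and $r$, such that the following holds for all small $\tau>0$. If $f$ is smooth, with all derivatives of orders $0,\dots,L+1$ bounded by $\Lambda$ on the unit ball, then some signed measure $\omega$ on $G$ satisfies
$$\|\omega\|_1\le C\Lambda,\qquad \widehat\omega(\tau T)=f(\tau T)\quad(T\in\mathcal T),$$
$$\Big|\int u^\alpha\,\omega(du)-\partial^\alpha f(0)\Big|\le C\Lambda\tau^{r+1}\quad(|\alpha|\le r).$$

*Proof.* Choose $a\in\mathbb R^k$ so that the numbers $a^\top T$ are distinct, and let
$$G=\{0,\dots,L\}^k\cup\{0,a,\dots,(N-1)a\}.$$
Monomials of degree at most $L$ are linearly independent on $G$. So there is a measure $\omega_0$ on $G$ with $\|\omega_0\|_1\le C\Lambda$ and $\int u^\alpha\omega_0(du)=\partial^\alpha f(0)$ for $|\alpha|\le L$. By Taylor's theorem, $(f-\widehat\omega_0)(\tau T)=O(\Lambda\tau^{L+1})$.

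For each $T\in\mathcal T$, the function
$$\zeta\mapsto\prod_{T'\in\mathcal T\setminus\{T\}}\frac{e^{a^\top\zeta}-e^{\tau a^\top T'}}{e^{\tau a^\top T}-e^{\tau a^\top T'}}$$
equals $\widehat\omega_T$ for a measure $\omega_T$ on $G$ with $\|\omega_T\|_1\le C\tau^{1-N}$. It is one at $\tau T$ and zero at the other points of $\tau\mathcal T$. Take
$$\omega=\omega_0+\sum_T(f-\widehat\omega_0)(\tau T)\,\omega_T .$$
This interpolates exactly, and $\|\omega-\omega_0\|_1=O(\Lambda\tau^{r+2})$. ∎

**Step 6: Priors near a fixed design.** Let $B$ be an interior point of $\mathcal B$ with $r(B)=r$, and let $P$ be a polynomial of degree $r$ as in Definition 1. After subtracting an affine function from $P$, we may assume that
$$P(By)=v^\top y\quad(y\in\{0,1\}^s),\qquad Bv=0 .$$
Put $P_\tau(\zeta)=\tau^rP(\zeta/\tau)$, whose coefficients are bounded for $\tau\le1$. Apply Lemma 2 to $\mathcal T=\{By:y\in\{0,1\}^s\}$, and let $\nu$ be counting measure on $G$.

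Consider a node with fixed $X_i=x$. Given a positive measure $\nu_h$ on $G$, let $V_i=x+\tau u$ with probability proportional to
$$\nu_h(\{u\})\exp\{\Psi(B_h^\top(x+\tau u))\},\qquad u\in G .$$
The first $s$ responses then have probabilities proportional to $e^{x^\top B_hy}\,\widehat\nu_h(\tau B_hy)$. The normalizing constant is the sum of these numbers over $y$. Therefore the two response laws, and the two normalizing constants, agree if
$$e^{x^\top B_0y}\,\widehat\nu_0(\tau B_0y)=e^{x^\top B_1y}\,\widehat\nu_1(\tau B_1y)\quad\text{for all }y.\tag{6}$$
We draw the $V_i$ independently around an exactly standardized design $X$. Then $\mu_h=O(\tau)$ and $\Sigma_h=I_k+O(\tau)$ automatically. Below, $\kappa>0$ is a small constant.

**Step 7: The case $v\ne0$.** Take any standardized design with $\|X_i\|\le2\sqrt k$. Set
$$B_0=B,\qquad B_1=B+\kappa\tau^re_1v^\top,\qquad\nu_1=\nu .$$
If $T=By$, then $B_1y=T+\kappa P_\tau(\tau T)e_1$. At each design point $x$, apply Lemma 2 to
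$$f(\zeta)=\exp\{\kappa(x^\top e_1)P_\tau(\zeta)\}\;\widehat\nu\big(\zeta+\kappa\tau P_\tau(\zeta)e_1\big)-\widehat\nu(\zeta).$$
We may take $\Lambda=C\kappa$, uniformly in $x$ and $\tau\le1$. For small $\kappa$, the resulting measure has $\|\omega\|_1\le1/2$. Then $\nu_0=\nu+\omega$ is positive and satisfies (6).

The Gram matrices are separated, because $B_0^\top\Sigma_0B_0v=0$, whereas
$$\|B_1^\top\Sigma_1B_1v\|=\kappa\tau^r\|v\|^2\,\|B_1^\top\Sigma_1e_1\|\ge c\tau^r .$$
So Lemma 1 applies with $p=r$ and nonrandom $X$.

**Step 8: The case $v=0$.** Now $P$ vanishes on $\mathcal T$. Choose $l$ so that $\partial_lP$ is not the zero polynomial. It cannot vanish on all of $\mathcal T$: if it is nonaffine, this would contradict the minimality of $r$, and if it is affine, it would contradict $\operatorname{rank}B=k$.

Let $\chi(z)=z_l^2e^{\Psi(B^\top z)}=z_l^2\sum_ye^{z^\top By}$. Differentiating $P(\partial_z)e^{z^\top T}=P(T)e^{z^\top T}$ twice in $T_l$ gives
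$$P(\partial)\chi(z)=\sum_y\{\partial_l^2P(By)+2z_l\,\partial_lP(By)\}\,e^{z^\top By}.$$
Exponentials with distinct exponents are linearly independent over the polynomials, so this analytic function is not identically zero. Fix $x$ in the unit ball where it is nonzero.

Put $n_1$ design points at $x$, and complete the design as in Step 2 of Section A.2. At the added points, take $V_i=X_i$. At the first $n_1$ points, use Step 6 with $B_0=B_1=B$, $\nu_0=\nu$ and $\nu_1=\nu+\omega$, where $\omega$ comes from Lemma 2 with $f=\kappa P_\tau$. For small $\kappa$, the measure $\nu_1$ is positive. Since $\widehat\omega$ vanishes on $\tau\mathcal T$, (6) holds.

For any fixed smooth function $g$, Taylor's theorem and the moment bounds in Lemma 2 give
$$\int g(x+\tau u)\,\omega(du)=\kappa\tau^rP(\partial)g(x)+O(\tau^{r+1}).$$
The common normalizing constant is bounded above and below. Taking $g=\chi$ shows that $|E_1V_{il}^2-E_0V_{il}^2|\ge c\tau^r$ for $i\le n_1$, and this difference is the same for all such $i$. Taking $g$ to be the coordinates of $ze^{\Psi(B^\top z)}$ shows that $\mu_1-\mu_0=O(\tau^r)$. Since $\mu_h=O(\tau)$, we get $\mu_1\mu_1^\top-\mu_0\mu_0^\top=O(\tau^{r+1})$.

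Hence $\|\Sigma_1-\Sigma_0\|\ge c\tau^r$. As $B$ has rank $k$, Lemma 1 again applies with $p=r$ and nonrandom $X$. Together with (4), this proves Theorem 2. ∎

### A.4 Proof of Theorem 3

**Part (a).** The lower bound uses an argument familiar from the theory of power ideals (Ardila and Postnikov, 2010). Suppose that $P$ has degree $d$, with $2\le d\le w(B)$, and that $P(By)$ is affine. Let $P_d$ be its leading form. For a set $J$ of column indices, let $D_J$ be the product of the directional derivatives along those columns.

If $|J|=d$, the constant $D_JP_d$ equals the mixed finite difference of $P(By)$ in the variables $y_j$, $j\in J$. It is therefore zero.

Now suppose that $D_JP_d=0$ whenever $|J|=t+1$, where $t<d$, and take $|J|=t$. The form $D_JP_d$ has positive degree $d-t$, and its derivative along every column outside $J$ vanishes. Those columns span $\mathbb R^k$, because $t<w(B)$. So $D_JP_d=0$. Descending to $t=0$ gives $P_d=0$, a contradiction.

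For the upper bound, put $d=\lfloor k2^{s/k}\rfloor$. Then
$$\binom{d+k}{k}\ge(1+d/k)^k>2^s,$$
so some nonzero polynomial of degree at most $d$ vanishes at all the subset sums. It is nonaffine, because $B$ has rank $k$.

If $k=1$ and all entries are equal, there are $s+1$ subset sums, so $r(B)\le s+1$. Since $w(B)=s$, equality holds.

**Part (b), Step 1: Upper bound.** Change variables to $\sigma=2y-\mathbf 1\in\{-1,1\}^s$ and $T=B\sigma$. This affine change preserves Definition 1. Let $N=2^{s-1}$. The odd functions of $\sigma$ form a space of dimension $N$, so the $N+1$ functions
$$\sigma_1,\dots,\sigma_s,\quad T^3,T^5,\dots,T^{2N-2s+3}$$
are dependent. Any relation must involve one of the listed powers of $T$. Hence $r(B)\le2^s-2s+3$.

**Step 2: A degenerating family.** By the criterion (1), it suffices to find one $B$ attaining this bound. Take
$$B_\epsilon=(1,\epsilon b),\qquad b=(1,2,\dots,2^{s-2}).$$
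For small $\epsilon>0$, its $2N$ signed sums are distinct. Suppose that, along a sequence $\epsilon\to0$, there are nonaffine polynomials $P_\epsilon$ of degree at most $2N-2s+2$ such that $P_\epsilon(B_\epsilon\sigma)$ is affine in $\sigma$.

The even part of $P_\epsilon$ takes a single value at $2N$ points and has degree below $2N$. It is therefore constant, and we discard it. Subtracting a multiple of $T$ removes the coefficient of $\sigma_1$. We may thus assume that $P_\epsilon$ is nonzero and odd, of degree at most $2N-2s+1$, and that $P_\epsilon(1+\epsilon b\sigma')$ is a linear form in $\sigma'\in\{-1,1\}^{s-1}$. Normalize the coefficients and pass to a subsequence, so that $P_\epsilon\to P\ne0$.

**Step 3: Vanishing derivatives of the limit.** Let $\mathcal L$ be the space of polynomials $p$ of degree below $N$ for which $p(b\sigma')$ is a linear form in $\sigma'$. The $N$ points $b\sigma'$ are distinct, so $\dim\mathcal L=s-1$. Every $p\in\mathcal L$ is odd, because $p(t)+p(-t)$ vanishes at these points. Choose a monic basis $p_1,\dots,p_{s-1}$ with distinct degrees $d_1,\dots,d_{s-1}$, all of which are odd.

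Divide $P_\epsilon(1+t)$ by $\prod_{\sigma'}(t-\epsilon b\sigma')$. The remainder lies in the span of the polynomials $\epsilon^{d_l}p_l(t/\epsilon)$. These converge to the linearly independent monomials $t^{d_l}$. The remainder converges to the remainder of $P(1+t)$ modulo $t^N$, which therefore lies in the span of these monomials. Consequently,
$$P^{(i)}(1)=0\quad\text{for all }0\le i<N\text{ with }i\notin\{d_1,\dots,d_{s-1}\}.$$
Since $P$ is odd, also $P^{(i)}(0)=0$ for all even $i$.

**Step 4: Counting zeros.** We finish with the argument behind Pólya's (1931) theorem on two-point interpolation. Let $d=\deg P$, which is odd. Let $n_i$ be the number of points of $\{0,1\}$ at which $P^{(i)}$ vanishes.

The point $0$ contributes at least $(d+1)/2$ to $\sum_{i=0}^dn_i$. So does the point $1$: if $d<N$, all even orders up to $d$ vanish there, and if $d\ge N$, at least $N-s+1\ge(d+1)/2$ orders do. Hence $\sum_{i=0}^dn_i\ge d+1$.

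Let $z_i$ be the number of distinct zeros of $P^{(i)}$ in $[0,1]$. We have $z_0\ge n_0$, and Rolle's theorem gives $z_{i+1}\ge z_i-1+n_{i+1}$ for $i<d$. Thus $z_d\ge1$. But $P^{(d)}$ is a nonzero constant. This contradiction proves (b).

**Part (c).** Let $d=2^m-2m+3$, and use (b) to choose a row $b$ of length $m$ with $r(b)=d$. Write $T=by$ for $y\in\{0,1\}^m$, and extend $T$ to a basis of the linear forms. By (1), the $m-1$ added forms and the functions $1,T,\dots,T^{d-1}$ are together linearly independent.

Let $B$ be block diagonal with $k$ copies of $b$. Products of these functions, with one factor from each block, are linearly independent on $\{0,1\}^{km}$. After a change of basis among the linear forms, the functions (1) for $B$ are distinct products of this kind. Hence $r(B)\ge d$.

Appending $s-km$ columns preserves this inequality. The set $\{B\in\mathbb R^{k\times s}:r(B)\ge d\}$ is therefore nonempty, and its complement is a proper algebraic subset. ∎
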